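# How far weighted trigonometric interpolation can be improved: nonlinear and adaptive recovery of random Fourier series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chou, Rauhut and Ward showed that weighted min-norm interpolation recovers a random Fourier series with coefficients of size $k^{-r}$ from $n$ equispaced samples with risk $O(n^{1-2r})$. Their model prescribes only second moments and their samples are exact, so a nonlinear method could conceivably do far better. We determine by how much. For i.i.d. sub-Gaussian normalized coefficients and $r\ge1$, no method with $n$ adaptively chosen exact samples beats weighted interpolation with $Crn$ samples. Conversely, for every finitely supported law and $r\ge2$, a simple decoder on the equispaced grid is as accurate as weighted interpolation with $crn$ samples. Thus the exponent cannot be improved, and the largest possible saving in samples has order exactly $r$. For stretched exponential decay, our matching bounds show that nonlinearity changes the rate itself, for example from $e^{-\Theta(\sqrt n)}$ to $e^{-\Theta(n)}$. The main tool is a pointwise Gaussian bound on the density of an infinite sum of possibly discrete random vectors.

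## 1. Introduction

Suppose that a random function $f_\theta(x)=\sum_{k\ge0}\theta_ke^{ikx}$ is observed without noise at $n$ points. We wish to choose the points and an estimate $\hat\theta$ that minimize the risk

$$\mathbb E\|\theta-\hat\theta\|_2^2 .$$

Xie, Chou, Rauhut and Ward [1] studied this risk for equispaced points and uncorrelated coefficients with variances proportional to $(k+1)^{-2r}$. They computed it for weighted min-norm interpolation, obtained the rate $n^{1-2r}$, and showed that this overparameterized estimator beats least squares.

Linear estimators leave little room for improvement, because their output lies in a subspace of dimension $O(n)$. For Gaussian coefficients linear estimators are optimal. The model of [1], however, also allows random signs, $\theta_k\propto\pm(k+1)^{-r}$. Then the single number $\sum_k3^{-k}\theta_k$ determines the whole function. If the series is truncated at any finite degree, so does a single generic sample. Counting dimensions therefore gives no lower bound, and there is no noise to limit the information in a sample. This leads to the question:

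> *How many Fourier coefficients can be learned from $n$ exact function values?*

### 1.1. Main Contribution and Outline

Write $\operatorname{tail}(m)=\sum_{k\ge m}\mathbb E|\theta_k|^2$ for the risk of an oracle that knows the first $m$ coefficients. Weighted interpolation has risk between $\operatorname{tail}(n)$ and $2\operatorname{tail}(n)$. Let $\operatorname{risk}^*(n)$ be the infimum of the risk over all adaptive, randomized, nonlinear methods. For i.i.d. normalized coefficients we prove

$$\tfrac14\operatorname{tail}(Crn)\ \le\ \operatorname{risk}^*(n)\ \le\ \operatorname{tail}\big(c(r-1)n\big),$$

where $c$ and $C$ depend only on the coefficient law.

- The lower bound (Theorem 3.1) is our main result. It holds for every sub-Gaussian law and all $r>1/2$.
- The upper bound (Theorem 4.1) holds for every finitely supported law and all $r>1$. For signs one can take $c=2$.
- For coefficients of size $\exp(-ak^{1-\beta})$, the number of learnable coefficients has order $n^{1/\beta}$ (Corollary 4.3).

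Section 2 sets up the model. Sections 3 and 4 give the lower and upper bounds. Section 5 shows that arbitrarily small changes to the model can make the optimal risk zero.

### 1.2. Previous work on recovery of random Fourier series

The model of [1] builds on that of Belkin, Hsu and Xu [2]. Related work on weighted interpolation [3] and on random or jittered sampling [4, 5] analyzes particular linear estimators. For Gaussian priors, it is classical that adaptivity and nonlinearity do not help; see Ritter [6]. Worst-case lower bounds for function classes, surveyed in [7], do not apply to a prescribed discrete prior. Wu and Verdú [8] showed that discrete sources can be recovered from a vanishing rate of general linear measurements. We know of no earlier lower bound for nonlinear recovery from exact point samples that covers the model of [1] with random signs.

Our proof rests on a density estimate. In dimension one, densities of sums $\sum\pm a_k$ go back to Jessen and Wintner [9], and Erdős [10] showed that such sums can be singular even when the scales overlap. In dimension $d$, Rudelson and Vershynin [11] proved a density bound $C^d$ for projections of independent variables that have bounded densities. Alcorta [12] bounds infinite convolutions through $L^p$ norms of the individual characteristic functions. Neither result applies to discrete summands. Lemma 3.3 does, and it also gives Gaussian decay, which we need for adaptivity.

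Several ingredients are borrowed. The subadditivity of $\sqrt{1-\cos t}$ is familiar from Halász's work on anticoncentration [13]. Lemma 3.4 is a version of the leverage bounds for exponential sums; see [14] and the references there. The final change of measure is standard, as in [15]. The decoder in Section 4 is classical successive cancellation [16], applied to aliased frequencies.

## 2. Formulation

We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The law of $Y$ is $\mathcal L(Y)$, and inequalities between measures are meant setwise.

**Definition 2.1. (Random Fourier series with sub-Gaussian coefficients)** Fix $r>1/2$, $0<\beta\le1$ and $K\ge1$. Put

$$\sigma(s)=\sigma_0\exp\Big(-r\int_1^st^{-\beta}\,dt\Big),\qquad \sigma_k=\sigma(k+1),$$

with $\sigma_0$ chosen so that $\sum_k\sigma_k^2=1$. Let $f_\theta(x)=\sum_{k\ge0}\theta_ke^{ikx}$ with $\theta_k=\sigma_k\xi_k$. The $\xi_k\in\mathbb C$ are independent and centered, have a common $2\times2$ covariance matrix $\Gamma$ of trace one, and satisfy

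$$\mathbb Ee^{\langle b,\xi_k\rangle}\le e^{K^2b^\top\Gamma b/2},\qquad b\in\mathbb R^2 .$$

For $\beta=1$ we have $\sigma_k=\sigma_0(k+1)^{-r}$, which is the model of [1] with bandwidth $D=\infty$. Every centered, normalized, i.i.d. sub-Gaussian sequence satisfies the definition for some $K$. Signs, uniform phases and Gaussians have $K=1$.

The function $f_\theta$ is almost surely continuous. Indeed, by the Salem–Zygmund inequality [17, Chapter 6], its $j$th dyadic block has expected supremum $O(\sqrt j\,2^{j(1/2-r)})$.

Let $\ell\in\{1,2\}$ be the rank of $\Gamma$, and write $\Gamma=AA^\top$ with $A\in\mathbb R^{2\times\ell}$. Then $\|A\|\le1$ and $\xi_k=A\eta_k$, where the $\eta_k\in\mathbb R^\ell$ are independent and

$$\mathbb E\eta_k=0,\qquad \mathbb E\eta_k\eta_k^\top=I_\ell,\qquad \mathbb Ee^{\langle b,\eta_k\rangle}\le e^{K^2|b|^2/2}.\tag{2.1}$$

**Definition 2.2. (Optimal risk)** A method with $n$ samples successively chooses points $x_j=x_j(y_1,\dots,y_{j-1})\in[0,2\pi]$ and observes $y_j=f_\theta(x_j)$. It then outputs $\hat\theta(y_1,\dots,y_n)\in\ell_2$. All maps are Borel and may depend on an independent random seed. We denote by $\operatorname{risk}^*(n)$ the infimum of $\mathbb E\|\theta-\hat\theta\|_2^2$ over all methods.

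For real $s\ge0$, put $\operatorname{tail}(s)=\sum_{k\ge\lfloor s\rfloor}\sigma_k^2$. An estimator with values in a fixed complex subspace of dimension $m$ has risk at least $\operatorname{tail}(m)$, by the optimality of principal components. With fixed points, complex-linear estimators therefore have risk at least $\operatorname{tail}(n)$, and real-linear ones at least $\operatorname{tail}(2n)$.

For $\beta=1$, let $\operatorname{risk}_r(n)$ be the risk of the weighted min-norm interpolant of [1] with matched weights ($q=r$) and all features. With $S_s=\sum_{\nu\ge0}\sigma_{s+\nu n}^2$, the formula in [1, Theorem 3.1] reads

$$\operatorname{risk}_r(n)=\sum_{s=0}^{n-1}\Big(S_s-\frac1{S_s}\sum_{\nu\ge0}\sigma_{s+\nu n}^4\Big).$$

Since $S_s-\sigma_s^4/S_s\le2(S_s-\sigma_s^2)$, we have

$$\operatorname{tail}(n)\le\operatorname{risk}_r(n)\le2\operatorname{tail}(n).\tag{2.2}$$

## 3. Lower Bound on the Risk of Nonlinear and Adaptive Methods

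**Theorem 3.1. (Lower bound for all methods)** There is $C=C(K,\beta)$ such that, in the setting of Definition 2.1, for all $r>1/2$ and $n\ge1$,

$$\operatorname{risk}^*(n)\ge\tfrac14\operatorname{tail}\big(C(rn)^{1/\beta}\big).$$

**Remark 3.2.** For $\beta=1$, comparison with an integral gives

$$\operatorname{risk}^*(n)\ge\frac{\sigma_0^2}{4(2r-1)}\,(Crn+1)^{1-2r}.$$

Hence the exponent in [1] is optimal for every i.i.d. sub-Gaussian law. For signs and uniform phases, $C$ is an absolute constant.

*Proof of Theorem 3.1.* We show that the high frequencies mask the lower ones as Gaussian noise would, even if every coefficient is discrete. We use three lemmas, proved in Appendix A. Put

$$L=32K^2,\qquad \omega(\varepsilon)=\sum_{j\in\mathbb Z^2}\exp\Big(-\frac{|j|^2}{108L^2\varepsilon}\Big).$$

As $\varepsilon\to0$, $\log\omega(\varepsilon)$ vanishes faster than any power of $\varepsilon$.

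**Lemma 3.3. (Gaussian domination)** Let $\eta_k$, $k\ge M$, be independent and satisfy (2.1). Let $V_k\in\mathbb R^{d\times\ell}$ be such that every $T_k=\sum_{j\ge k}V_jV_j^\top$ is finite and positive definite. Suppose that $\|V_k^\top T_{k+1}^{-1}V_k\|\le\varepsilon_k$, where $\varepsilon_k>0$ and $\Omega=\prod_{k\ge M}\omega(\varepsilon_k)<\infty$. Then

$$\mathcal L\Big(\sum_{k\ge M}V_k\eta_k\Big)\le(5L)^d\,\Omega\;\mathcal N(0,L^2T_M).$$

For fixed points $x_1,\dots,x_n$, we apply this to the real-linear maps

$$V_k:\mathbb R^\ell\to\mathbb C^n=\mathbb R^{2n},\qquad V_kv=\sigma_k\,(Av)\,(e^{ikx_j})_{j=1}^n .\tag{3.1}$$

The vector of samples is then $\sum_kV_k\eta_k$.

**Lemma 3.4. (Leverage of one frequency)** For arbitrary points, the matrices $T_k$ formed from (3.1) all have the same range $\mathcal H$, of dimension $d\le2n$. As operators on $\mathcal H$, with $\delta_k=r(k+1)^{-\beta}$, they satisfy

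$$1+\|V_k^\top T_{k+1}^{-1}V_k\|\le\frac{\det T_k}{\det T_{k+1}}\le e^{4n\delta_k}.$$

**Lemma 3.5. (From fixed to adaptive points)** Let $F=(F_1,\dots,F_n)$ and $G=(G_1,\dots,G_n)$ be random tuples of continuous functions $[0,2\pi]\to\mathbb C$. Suppose that

$$\mathcal L\big((F_j(x_j))_j\big)\le\Lambda\,\mathcal L\big((G_j(x_j))_j\big)\qquad\text{for all }x_1,\dots,x_n .$$

Given a Borel sampling rule, define $y_j^F=F_j(x_j(y^F_1,\dots,y^F_{j-1}))$, and define $y^G$ likewise. Then $\mathcal L(y^F)\le\Lambda\,\mathcal L(y^G)$.

By conditioning on the seed, we may assume that the method is deterministic. We may also assume that its risk is finite. Put $N_*=(rn)^{1/\beta}$, and let $C_0\ge4^{1/\beta}$ be a constant to be chosen. Fix an integer $m\ge C_0N_*$ and the block $B=\{m,\dots,2m-1\}$. We show that the method misses at least half of the variance of $(\xi_k)_{k\in B}$.

*Step 1: choice of constants.* Let $\varepsilon_k=e^{4n\delta_k}-1$, and define $\Lambda$ by

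$$\log\Lambda=2n\log(5L)+2n\sum_{k\in B}\delta_k+\sum_{k\ge2m}\log\omega(\varepsilon_k).$$

For $k\ge m$ we have $n\delta_k=(N_*/(k+1))^\beta\le C_0^{-\beta}\le1/4$, so $\varepsilon_k\le8n\delta_k\le2$. The decay of $\log\omega$ gives $\log\omega(\varepsilon_k)\le C_1N_*^2/(k+1)^2$ with $C_1=C_1(L,\beta)$. Also $n\le(2rn)^{1/\beta}\le2^{1/\beta}m/C_0$. Hence

$$\frac{\log\Lambda}{m}\le\frac{2^{1+1/\beta}\log(5L)}{C_0}+\frac2{C_0^\beta}+\frac{C_1}{C_0^2}.\tag{3.2}$$

Choose $C_0=C_0(K,\beta)$ so that the right side is at most $1/(8K^2)$.

*Step 2: fixed points.* Let $v=(v_k)_{k\in B}$ be a value of $\eta_B=(\eta_k)_{k\in B}$, and put $z=\sum_{k\in B}V_kv_k$. For $w,y\in\mathcal H$,

$$2\langle w,y\rangle-w^\top T_mw=\sum_{k\in B}\big(2\langle V_k^\top w,v_k\rangle-|V_k^\top w|^2\big)+2\langle w,y-z\rangle-w^\top T_{2m}w .$$

Maximizing over $w$ gives $y^\top T_m^{-1}y\le|v|^2+(y-z)^\top T_{2m}^{-1}(y-z)$. Comparing Gaussian densities on $\mathcal H$, we obtain

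$$\mathcal N(z,L^2T_{2m})\le\Big(\frac{\det T_m}{\det T_{2m}}\Big)^{1/2}e^{|v|^2/(2L^2)}\,\mathcal N(0,L^2T_m).$$

Together with Lemmas 3.3 and 3.4, this yields

$$\mathcal L\Big(z+\sum_{k\ge2m}V_k\eta_k\Big)\le\Lambda\,e^{|v|^2/(2L^2)}\,\mathcal N(0,L^2T_m).\tag{3.3}$$

The constant does not depend on the points. The Gaussian measure on the right is the law of the samples of the continuous process

$$g(x)=L\sum_{k\ge m}\sigma_k(A\tilde\eta_k)e^{ikx},$$

where the $\tilde\eta_k$ are independent standard Gaussian vectors.

*Step 3: adaptive points.* Condition on $\eta_0,\dots,\eta_{m-1}$. Let $\mu$ be the law of the data when the method is run on $\sum_{k<m}\theta_ke^{ikx}+g(x)$. This law does not depend on $v$. By (3.3) and Lemma 3.5, the true data $y$ satisfy

$$\mathcal L(y\mid\eta_B=v)\le\Lambda\,e^{|v|^2/(2L^2)}\mu.\tag{3.4}$$

Put $\hat\xi_k=\hat\theta_k/\sigma_k$, $\phi(y)=(A^\top\hat\xi_k)_{k\in B}$, and

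$$Z=\frac{2\langle\phi(y),\eta_B\rangle-|\phi(y)|^2}{2K^2}-\frac{|\eta_B|^2}{2L^2}.$$

By (3.4), Fubini's theorem and (2.1),

$$\mathbb Ee^Z\le\Lambda\int e^{-|\phi(y)|^2/(2K^2)}\,\mathbb E_{\eta_B}\big[e^{\langle\phi(y),\eta_B\rangle/K^2}\big]\,d\mu(y)\le\Lambda .$$

Now remove the conditioning and apply Jensen's inequality:

$$\mathbb E\big[2\langle\phi,\eta_B\rangle-|\phi|^2\big]\le2K^2\log\Lambda+\frac{\ell mK^2}{L^2}\le\frac m2 .$$

Since $\|A\|\le1$, we have $|\xi_k|^2-|\xi_k-\hat\xi_k|^2\le2\langle\phi_k,\eta_k\rangle-|\phi_k|^2$. Writing $u_k=\mathbb E|\xi_k-\hat\xi_k|^2$, we conclude that

$$\sum_{k=m}^{2m-1}u_k\ge\frac m2\qquad\text{for every }m\ge m_0:=\lceil C_0N_*\rceil.\tag{3.5}$$

*Step 4: summation.* For $N>2m_0$, take $m=\lfloor N/2\rfloor$ in (3.5). This shows that $\sum_{k<N}u_k\ge\frac14(N-2m_0)_+$ for all $N$. Therefore

$$\sum_k\sigma_k^2u_k=\sum_{N\ge1}(\sigma_{N-1}^2-\sigma_N^2)\sum_{k<N}u_k\ge\frac14\sum_{k\ge2m_0}\sigma_k^2 .$$

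Since $2m_0\le4C_0N_*$, the theorem holds with $C=4C_0$. ∎

### 3.1. Finite Bandwidth

For a finite sum there is no lower bound with exact data (Section 5). The bound returns under a very small amount of noise: for $\beta=1$, a standard deviation of order $\sqrt n\,D^{1/2-r}$ suffices. The next two theorems are proved in Appendix B.

**Theorem 3.6. (Lower bound for finite $D$)** Truncate the series in Definition 2.1 to $k<D$. Suppose that each sample carries independent $\mathcal N(0,s^2I_2)$ noise with $s^2\ge n\operatorname{tail}(D)$. Then every method with $n$ samples has risk at least

$$\tfrac14\big[\operatorname{tail}\big(C(rn)^{1/\beta}\big)-\operatorname{tail}(D)\big],$$

with $C$ as in Theorem 3.1.

### 3.2. Heavy Tails

The sub-Gaussian assumption is needed only to handle adaptivity.

**Theorem 3.7. (Lower bound under finite variance)** Let the $\xi_k$ be i.i.d. with any law satisfying $\mathbb E\xi_k=0$ and $\mathbb E|\xi_k|^2=1$. Then every estimator based on exact samples at $n$ fixed points has risk at least $\frac14\operatorname{tail}(C(rn)^{1/\beta})$, where $C$ depends only on the law and on $\beta$.

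## 4. Matching Upper Bound and Benefits of Nonlinearity

We now show that the cutoff $(rn)^{1/\beta}$ in Theorem 3.1 has the right order in both $r$ and $n$. The equispaced samples of [1] already suffice.

**Theorem 4.1. (Exact recovery of aliased coefficients)** Let $r>1$, and let all $\xi_k$ take values in a finite set $\mathcal A\subset\mathbb C$. Let $\Delta$ be the minimal distance in $\mathcal A$, and put $\varrho=\max_{a\in\mathcal A}|a|$ and $\gamma=\Delta/(2\varrho)$. Then $n$ equispaced samples determine every $\theta_k$ with $(k+1)^\beta\le\gamma(r-1)n$. Consequently,

$$\operatorname{risk}^*(n)\le\operatorname{tail}\big((\gamma(r-1)n)^{1/\beta}\big).$$

If $\mathcal A\subset\mathbb R$, a shifted grid achieves the same with $2\gamma$ in place of $\gamma$.

**Remark 4.2.** For signs and $\beta=1$, we recover $\lfloor2(r-1)n\rfloor$ coefficients exactly. For $r=5$ and large $n$, this lowers the risk of weighted interpolation by a factor of at least $8^9(1-o(1))>10^8$. By comparison, the best underparameterized risk in [1, Section 4] is $2\operatorname{tail}(n)$, so by (2.2) overparameterization gains at most a factor of two.

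*Proof of Theorem 4.1.* For $s\ge1$,

$$(s^\beta\sigma(s))'=(\beta s^{\beta-1}-r)\,\sigma(s)\le-(r-1)\,\sigma(s).$$

Since $\sigma$ is strictly decreasing, every integer $N\ge1$ therefore satisfies

$$\sum_{\nu\ge1}\sigma_{k+\nu N}<\frac1N\int_{k+1}^\infty\sigma(s)\,ds\le\frac{(k+1)^\beta}{(r-1)N}\,\sigma_k.\tag{4.1}$$

Take $x_j=2\pi j/n$. For $0\le s<n$, the discrete Fourier transform of the data is

$$z_s=\frac1n\sum_{j=1}^ny_je^{-isx_j}=\sum_{\nu\ge0}\sigma_{s+\nu n}\,\xi_{s+\nu n}.$$

We decode in increasing order of $k$. Let $k\equiv s\pmod n$. Subtract from $z_s$ the terms already found, and divide by $\sigma_k$. By (4.1), the result differs from $\xi_k$ by less than

$$\frac{\varrho\,(k+1)^\beta}{(r-1)n}\le\frac\Delta2 .$$

Rounding to the nearest point of $\mathcal A$ thus gives $\xi_k$. We estimate the remaining coefficients by zero.

For real $\mathcal A$, take $x_j=(2\pi j+\pi/2)/n$. Then $z_s=\sum_\nu i^\nu\theta_{s+\nu n}$, so

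$$\operatorname{Re}z_s=\sum_\nu(-1)^\nu\theta_{s+2\nu n},\qquad \operatorname{Im}z_s=\sum_\nu(-1)^\nu\theta_{s+n+2\nu n}.$$

The same procedure applies to these sums with $N=2n$. ∎

The decoder does not need infinite precision. If $\gamma$ is halved, it tolerates an arbitrary error of size $\Delta\sigma_k/4$ in every sample, where $k$ is the last decoded index.

**Corollary 4.3. (The largest possible improvement)** Let the $\xi_k$ be i.i.d. with a finitely supported law, and let $r\ge2$.

(a) If $\beta=1$, there are $c',C'>0$, depending only on the law, such that for all integers $n,N\ge1$,

$$\operatorname{risk}^*(n)\le\operatorname{risk}_r(N)\ \text{ if }N\le c'rn,\qquad \operatorname{risk}^*(n)\ge\operatorname{risk}_r(N)\ \text{ if }N\ge C'rn .$$

The second inequality holds for all $r\ge1$ and all coefficients as in Definition 2.1, with $C'=C'(K)$.

(b) If $\beta<1$, then $\log(1/\operatorname{risk}^*(n))\asymp n^{(1-\beta)/\beta}$ as $n\to\infty$. For the best linear estimator, the corresponding order is $n^{1-\beta}$.

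*Proof.* (a) The first inequality follows from Theorem 4.1 and (2.2), with $c'=\gamma/2$. For the second, let $m=\lfloor Crn\rfloor\ge1$. For $r\ge1$,

$$\operatorname{tail}(32m)=\sigma_0^2\sum_{j\ge m}\sum_{a=1}^{32}(32j+a)^{-2r}\le32\cdot16^{-2r}\operatorname{tail}(m)\le\tfrac18\operatorname{tail}(m).$$

If $N\ge32m$, then (2.2) and Theorem 3.1 give $\operatorname{risk}_r(N)\le\frac14\operatorname{tail}(m)\le\operatorname{risk}^*(n)$.

(b) We have $\log\operatorname{tail}(m)\sim-\frac{2r}{1-\beta}m^{1-\beta}$, so the first claim follows from Theorems 3.1 and 4.1. The best linear risk is at least $\operatorname{tail}(2n)$. It is at most $2\operatorname{tail}(n)$, the risk of equispaced interpolation by a polynomial of degree less than $n$. ∎

## 5. Discussion on Necessity of the Assumptions

Each of the following changes to the sign model allows exact recovery from one observation.

*Finite bandwidth with exact data.* Truncate the series to $k<D$. Two different sign patterns give polynomials that agree at finitely many points. Hence one sample at all but finitely many $x$ determines $\theta$. Some noise is therefore necessary in Theorem 3.6.

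*Unequal covariances.* Fix $0<\alpha<1$ and let $\xi_k=s_ke^{i\alpha_k}$, with independent signs $s_k$ and $\alpha_k=\arcsin(\alpha3^{-k})$. The coefficients are independent and centered with $|\theta_k|=\sigma_k$, so all risk formulas of [1] are unchanged. Yet in

$$\operatorname{Im}f_\theta(0)=\alpha\sum_{k\ge0}s_k3^{-k}\sigma_k,$$

each term is larger in modulus than all later terms together. One sample thus reveals the entire infinite series. No lower bound for nonlinear methods can hold under the moment assumptions of [1] alone, and the common covariance $\Gamma$ cannot be dropped from Definition 2.1.

*General linear measurements.* The bounded functional $\sum_k3^{-k}\theta_k$ determines all signs in the same way. Theorem 3.1 is therefore a statement about point evaluations specifically.

The first two changes are arbitrarily small when $D$ is large or $\alpha$ is small. This is why the proof needs a bound on densities rather than an approximate central limit theorem.

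## 6. Conclusion and Outlook

For i.i.d. sub-Gaussian coefficients, no choice of sampling points or estimator improves the exponent of weighted trigonometric interpolation. The number of samples can be reduced by a factor of order at most $r$, and every finitely supported law attains this order. For stretched exponential decay, the same mechanism improves the rate.

We have not optimized $C$, and the sharp constant in the cutoff remains open. For signs and large $r$, it would be interesting to know whether the cutoff is $(2/\ln2+o(1))\,rn$, the frequency at which consecutive aliases on the shifted grid differ by a factor of two. Adaptive sampling with heavy-tailed coefficients also remains open.

## Appendix A. Proof of Lemmas

*Proof of Lemma 3.3.* The characteristic function of a discrete variable does not decay. We show instead that it lies under a Gaussian bump on every small cube, and then absorb the factors one at a time into a mixture of Gaussians.

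For $b,t\in\mathbb R^\ell$, put

$$\varphi_k(b,t)=\mathbb Ee^{\langle b,\eta_k\rangle+i\langle t,\eta_k\rangle},\qquad \psi_k(t)=\sup_b\,e^{-L^2|b|^2/2}\,|\varphi_k(b,t)| .$$

The function $\psi_k$ is lower semicontinuous, hence measurable. Let $R=L/2=16K^2$.

*Step 1: a local bound.* We claim that every compact set $Q\subset\mathbb R^\ell$ of diameter at most $1/R$ contains a point $t_Q$ with

$$\psi_k(t)\le e^{-|t-t_Q|^2/48}\qquad(t\in Q).\tag{A.1}$$

Let $\eta_k'$ be an independent copy of $\eta_k$. Put $\zeta=\eta_k-\eta_k'$ and $\mathcal E=\{|\eta_k|\le R,\ |\eta_k'|\le R\}$. We have $\mathbb E\langle s,\zeta\rangle^2=2|s|^2$. Integrating the sub-Gaussian tail gives $\mathbb E\langle s,\zeta\rangle^4\le64K^4|s|^4$, and Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4/R^2$. By Cauchy–Schwarz,

$$\mathbb E\big[\langle s,\zeta\rangle^2\mathbf 1_{\mathcal E}\big]\ge(2-16K^2/R)\,|s|^2=|s|^2.\tag{A.2}$$

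Define $W(t)=\mathbb E[(1-\cos\langle t,\zeta\rangle)\mathbf 1_{\mathcal E}]$, and let $t_Q$ minimize $W$ on $Q$. Since $1-\cos x\ge x^2/3$ for $|x|\le2$, (A.2) gives $W(s)\ge|s|^2/3$ for $|s|\le1/R$. Moreover, $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$, so

$$W(t-t_Q)\le2W(t)+2W(t_Q)\le4W(t)\qquad(t\in Q).$$

Thus $W(t)\ge\tau:=|t-t_Q|^2/12$ on $Q$, and $\tau\le1$. It follows that

$$\begin{aligned}
|\varphi_k(b,t)|^2&=\varphi_k(b,0)^2-\mathbb E\big[e^{\langle b,\eta_k+\eta_k'\rangle}(1-\cos\langle t,\zeta\rangle)\big]\\
&\le e^{K^2|b|^2}\big(1-\tau e^{-2R|b|-K^2|b|^2}\big)\\
&\le\exp\big(K^2|b|^2-\tau(1-2R|b|-K^2|b|^2)\big)\\
&\le\exp\big((2K^2+2R^2)|b|^2-\tau/2\big).
\end{aligned}$$

The last line uses $2R|b|\le\frac12+2R^2|b|^2$. Since $2K^2+2R^2\le L^2$, this proves (A.1).

*Step 2: absorbing one factor.* Let $\Phi_k(w)=\exp(-w^\top T_kw/48)$. We claim that for every $a\in\mathbb R^d$ there are points $a_j$ and weights $c_j\ge0$ with $\sum_jc_j\le\omega(\varepsilon_k)$ and

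$$\Phi_{k+1}(w-a)\,\psi_k(V_k^\top w)\le\sum_jc_j\,\Phi_k(w-a_j)\qquad(w\in\mathbb R^d).\tag{A.3}$$

Let $h=2/(3L)$. Cover $\mathbb R^\ell$ by the cubes

$$Q_j=V_k^\top a+2hj+[-h,h]^\ell,\qquad j\in\mathbb Z^\ell .$$

Their diameter is at most $2\sqrt2\,h\le1/R$. The closed convex sets $P_j=\{w:V_k^\top w\in Q_j\}$ cover $\mathbb R^d$; discard the empty ones. By (A.1), on $P_j$ the left side of (A.3) is at most $e^{-q_j(w)/48}$, where

$$q_j(w)=(w-a)^\top T_{k+1}(w-a)+|V_k^\top w-t_{Q_j}|^2 .$$

The quadratic part of $q_j$ is $T_{k+1}+V_kV_k^\top=T_k$. Let $a_j$ minimize $q_j$ on $P_j$. The first-order condition on a convex set gives

$$q_j(w)\ge q_j(a_j)+(w-a_j)^\top T_k(w-a_j)\qquad(w\in P_j).$$

The distance from $V_k^\top a$ to $Q_j$ is at least $h|j|$. By the hypothesis on $\varepsilon_k$,

$$q_j(a_j)\ge(a_j-a)^\top T_{k+1}(a_j-a)\ge\frac{|V_k^\top(a_j-a)|^2}{\varepsilon_k}\ge\frac{h^2|j|^2}{\varepsilon_k}.$$

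Since $h^2/48=1/(108L^2)$, claim (A.3) holds with $c_j=e^{-q_j(a_j)/48}$.

*Step 3: iteration.* For $k\ge M$, let

$$J_k=\sup_a\int_{\mathbb R^d}\Phi_k(w-a)\prod_{M\le j<k}\psi_j(V_j^\top w)\,dw .$$

Then $J_M=(48\pi)^{d/2}(\det T_M)^{-1/2}$, and (A.3) gives $J_{k+1}\le\omega(\varepsilon_k)J_k$. As $k\to\infty$, we have $T_k\to0$, so $\Phi_k\to1$ pointwise. Since $0\le\psi_j\le1$, the partial products converge, and Fatou's lemma yields

$$\int_{\mathbb R^d}\prod_{k\ge M}\psi_k(V_k^\top w)\,dw\le\Omega\,(48\pi)^{d/2}(\det T_M)^{-1/2}.\tag{A.4}$$

*Step 4: inversion.* Let $Y=\sum_{k\ge M}V_k\eta_k$ and $u\in\mathbb R^d$. By (2.1), the partial sums have uniformly bounded exponential moments. The finite measure $e^{\langle u,y\rangle}\mathcal L(Y)(dy)$ therefore has Fourier transform $\prod_k\varphi_k(V_k^\top u,V_k^\top w)$. Its modulus is at most

$$e^{L^2u^\top T_Mu/2}\prod_{k\ge M}\psi_k(V_k^\top w).$$

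By (A.4) and Fourier inversion, $Y$ has a continuous density $p$, and for all $u$ and $y$,

$$p(y)\le\Omega\Big(\frac{24}{2\pi}\Big)^{d/2}(\det T_M)^{-1/2}\exp\Big(\frac{L^2}2u^\top T_Mu-\langle u,y\rangle\Big).\tag{A.5}$$

Take $u=L^{-2}T_M^{-1}y$. The right side becomes $(24L^2)^{d/2}\,\Omega$ times the density of $\mathcal N(0,L^2T_M)$ at $y$. ∎

*Proof of Lemma 3.4.* Let $U$ be the orthogonal map of $\mathbb R^{2n}=\mathbb C^n$ that multiplies the $j$th coordinate by $e^{ix_j}$. Then $V_k=\sigma_kU^kV$, where $V=V_0/\sigma_0$.

Let $\mathcal H$ be the span of the ranges of $U^jV$, $j\ge0$. We have $U\mathcal H\subseteq\mathcal H$, and hence $U\mathcal H=\mathcal H$. So the range of $T_k$ is $U^k\mathcal H=\mathcal H$ for every $k$. We work on $\mathcal H$ from now on.

Fix $k$, let $\rho=e^{-2\delta_k}$, and put

$$H=\sum_{j\ge1}\rho^jU^jVV^\top U^{-j}.$$

This operator is positive definite and satisfies $H=\rho\,U(VV^\top+H)U^{-1}$. Taking determinants,

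$$\det(I_\ell+V^\top H^{-1}V)=\frac{\det(VV^\top+H)}{\det H}=\rho^{-d}\le e^{4n\delta_k}.$$

Since $t^{-\beta}$ is decreasing, $\sigma_{k+j}^2\ge\sigma_k^2\rho^j$. Hence $T_{k+1}\succeq\sigma_k^2U^kHU^{-k}$, and so $V_k^\top T_{k+1}^{-1}V_k\preceq V^\top H^{-1}V$. Both claimed inequalities now follow from

$$\frac{\det T_k}{\det T_{k+1}}=\det(I_\ell+V_k^\top T_{k+1}^{-1}V_k).\qquad∎$$

*Proof of Lemma 3.5.* First suppose that the rule takes finitely many values. For a tuple of points $X$, write $F(X)=(F_j(X_j))_j$, and let

$$E_X=\{y\in\mathbb C^n:\ x_j(y_1,\dots,y_{j-1})=X_j\text{ for all }j\}.$$

For every Borel set $E$,

$$\mathbb P(y^F\in E)=\sum_X\mathbb P(F(X)\in E\cap E_X)\le\Lambda\sum_X\mathbb P(G(X)\in E\cap E_X)=\Lambda\,\mathbb P(y^G\in E).$$

Next suppose that the rule is continuous. Round its values to finite grids whose mesh tends to zero. The functions $F_j$ and $G_j$ are continuous, so by induction on $j$ the resulting data converge to $y^F$ and $y^G$ for every realization. The inequality passes to the limit when tested against bounded continuous nonnegative functions, and this suffices.

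Finally, let the rule be Borel and let $\epsilon>0$. Apply Lusin's theorem to the map $x_j$ and the sum of the laws of $(y^F_1,\dots,y^F_{j-1})$ and $(y^G_1,\dots,y^G_{j-1})$. This gives a continuous map into $[0,2\pi]$ that agrees with $x_j$ outside a set of measure $\epsilon$. Under both $F$ and $G$, the new rule produces the same data as the original one with probability at least $1-n\epsilon$. Hence

$$\mathbb P(y^F\in E)\le n\epsilon+\Lambda\big(\mathbb P(y^G\in E)+n\epsilon\big).$$

Let $\epsilon\to0$. ∎

## Appendix B. Proof of Theorems

*Proof of Theorem 3.6.* Extend the series by taking $\eta_k$ standard Gaussian for $k\ge D$. The extended series satisfies Definition 2.1. For fixed points, $\operatorname{tr}T_D=n\operatorname{tail}(D)\le s^2$, so $s^2I-T_D\succeq0$ on $\mathbb R^{2n}$. The noisy samples of the truncated series thus have the same law as the exact samples of the extended series plus an independent $\mathcal N(0,s^2I-T_D)$ vector.

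Let $m_0\le m\le D/2$, and convolve both sides of (3.3) with this Gaussian measure. The measure on the right becomes $\mathcal N(0,L^2T_m-T_D+s^2I)$. This is the law of $(g_D(x_j)+w_j)_j$, where the $w_j$ are independent $\mathcal N(0,s^2I_2)$ variables and

$$g_D(x)=L\sum_{m\le k<D}\sigma_k(A\tilde\eta_k)e^{ikx}+\sqrt{L^2-1}\sum_{k\ge D}\sigma_k(A\tilde\eta_k)e^{ikx}.$$

Apply Lemma 3.5, including the $j$th noise variable in $F_j$ and $G_j$ as an additive constant. Step 3 of the proof of Theorem 3.1 then gives (3.5) for $m_0\le m\le D/2$. Step 4, with $\sigma_k$ replaced by zero for $k\ge D$, bounds the risk below by $\frac14\sum_{2m_0\le k<D}\sigma_k^2$. ∎

*Proof of Theorem 3.7.* Write $\xi_k=A\eta_k$ as before. By dominated convergence, there is $R\ge1$, depending on the law, with $\mathbb E[\zeta\zeta^\top\mathbf 1_{\mathcal E}]\succeq I_\ell$. This is the conclusion of (A.2). Set $L=2R$, and define $\omega$, $B$ and $\Lambda$ as in Section 3.

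Run the proof of Lemma 3.3 with $b=0$, $u=0$ and $\psi_k(t)=|\varphi_k(0,t)|$. No exponential moments are then needed. For $Y_M=\sum_{k\ge M}V_k\eta_k$, we obtain the density bound (A.5) with $u=0$.

The differential entropy of $Y_{2m}$ on $\mathcal H$ is at least minus the logarithm of this bound. The entropy of $Y_m$ is at most that of a Gaussian with covariance $T_m$. By Lemma 3.4, the mutual information satisfies

$$I(\xi_B;Y_m)=\mathsf h(Y_m)-\mathsf h(Y_{2m})\le\frac d2\log(24e)+\frac12\log\frac{\det T_m}{\det T_{2m}}+\sum_{k\ge2m}\log\omega(\varepsilon_k)\le\log\Lambda .$$

The estimator is a function of $Y_m$ and $(\xi_k)_{k<m}$, and the latter is independent of $(\xi_B,Y_m)$. Hence $I(\xi_B;\hat\xi_B)\le\log\Lambda$.

Let $\mathcal R=\inf\{I(\xi;\hat\xi):\mathbb E|\xi-\hat\xi|^2\le1/2\}$. This number is positive. Indeed, if $I(\xi;\hat\xi)\to0$, then Pinsker's inequality and truncation of $\xi$ give $\mathbb E[\xi\mid\hat\xi]\to0$ in $L^2$, so the least mean squared error tends to one.

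The converse to the rate–distortion theorem [16, Chapter 10] states that $\sum_{k\in B}u_k\le m/2$ implies $I(\xi_B;\hat\xi_B)\ge m\mathcal R$. By (3.2), we can choose $C_0$ so that $\log\Lambda<m\mathcal R$. Then (3.5) holds, and Step 4 of the proof of Theorem 3.1 completes the argument. ∎
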